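# A Short Proof of the Discrepancy Bounds for the Binary Asymmetric Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cotardo and Ravagnani gave two upper bounds on the probability that maximum likelihood decoding fails on the binary asymmetric channel with crossover probabilities $0<p\le q<1/2$. We prove both at once from a single likelihood ratio, by showing that each is the average probability of leaving a Hamming ball around the transmitted codeword. For the same channels, the argument also gives their bounds on the weight distribution, the exact number of errors corrected at each codeword, and a bound on the failure probability that is never weaker than either of the original two.

## Introduction

In [2], Cotardo and Ravagnani attach two parameters to a binary code, its *minimum discrepancy* and its *minimum symmetric discrepancy*. These are designed for the binary asymmetric channel, which serves in [3] as a model of noise in neural codes. Their main theorem on decoding, [2, Theorem 3.6], says that each parameter, together with the weight distribution, bounds the probability that the maximum likelihood decoder is unsuccessful.

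The proof in [2] has several stages. Maximum likelihood decoding is first identified with minimum discrepancy decoding (Theorem 2.5). Identities for exchanging the two arguments of the discrepancy come next (Lemma 2.9), followed by a triangle inequality checked in eight cases (Lemma 2.15). From these, two decoding criteria are derived separately (Proposition 2.14), and probabilities are summed over the resulting regions. We know of no other proof. The later work of Zhang, Jin and Feng [5] concerns the size of codes with given minimum discrepancy.

Some related ideas are already in the literature. It is noted in [2, Remark 2.18] that the first of the two criteria describes a Hamming ball, although the proof there does not use this. In their study of codes with two complementary codewords, Chen, Lin and Moser [1] express the likelihood ratio as a function of the Hamming distance; our Lemma 2.3 is that computation for an arbitrary pair of words. Letting the number of corrected errors depend on the weight of the codeword is the idea behind the nonuniform codes of Zhou, Jiang and Bruck [6].

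**Our contribution.** We observe that the second criterion also describes a Hamming ball, and we prove the theorem by counting errors. When $x$ is received unchanged, its log-likelihood advantage over a competitor $x'$ is, in suitable units, the discrepancy $\delta(x,x')$. Each error then costs either nothing or a fixed amount $\gamma+1$, *whichever its direction*. Hence $x$ beats $x'$ as long as there are fewer than $\delta(x,x')/(\gamma+1)$ errors. The two bounds of [2] come from two lower estimates for $\delta(x,x')$, both true by definition.

This replaces the matching theorem, the exchange identities, the triangle inequality and the two separate criteria. The whole proof consists of Lemma 2.3 and the argument following Theorem 3.2. It quotes no outside result and covers the full range $0<p\le q<1/2$ of the original statement. We then read off a sharper bound (Corollary 3.4) and the bounds on the weight distribution of [2] (Theorem 4.1).

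## 1. Preliminaries and Notation

We fix an integer $n\ge2$ and real numbers $0<p\le q<1/2$, and let $\mathbb N=\{0,1,2,\dots\}$. The Hamming weight and distance on $\mathbb F_2^n$ are written $\omega^{\mathrm H}$ and $d^{\mathrm H}$.

**Definition 1.1.** On the **binary asymmetric channel**, the probability of receiving $y\in\mathbb F_2^n$ when $x\in\mathbb F_2^n$ is sent is $\mathbb P^n(y\mid x)=\prod_{k=1}^n\mathbb P(y_k\mid x_k)$, where

$$\mathbb P(1\mid0)=p,\qquad \mathbb P(0\mid0)=1-p,\qquad \mathbb P(0\mid1)=q,\qquad \mathbb P(1\mid1)=1-q.$$

An **error** is a coordinate $k$ with $y_k\ne x_k$.

**Definition 1.2.** A **code** is a set $C\subseteq\mathbb F_2^n$ with at least two elements, and $W^{\mathrm H}_j(C)$ counts its words of weight $j$. The **maximum likelihood decoder** $D_C$ maps $y$ to the codeword $x$ maximizing $\mathbb P^n(y\mid x)$, and declares failure if the maximizer is not unique. The **probability of unsuccessful decoding** is

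$$\mathrm{PUD}(C)=1-\frac1{|C|}\sum_{x\in C}\ \sum_{y:\,D_C(y)=x}\mathbb P^n(y\mid x).$$

## 2. Discrepancy

This section recalls the parameters of [2] and computes the likelihood ratio on which the paper rests.

**Notation 2.1.** Define $\alpha$ and $\gamma$ by

$$\alpha=\frac q{1-p},\qquad \alpha^\gamma=\frac p{1-q}.$$

Both fractions lie in $(0,1)$, so $0<\alpha<1$ and $\gamma>0$. The reciprocal of $\gamma$ is the channel invariant studied in [4].

**Definition 2.2** ([2]). The **discrepancy** and the **symmetric discrepancy** of $u,v\in\mathbb F_2^n$ are

$$\begin{aligned}
\delta(u,v)&=|\{k: u_k=0,\ v_k=1\}|+\gamma\,|\{k: u_k=1,\ v_k=0\}|,\\
\hat\delta(u,v)&=\delta(u,v)-(\gamma-1)\,\omega^{\mathrm H}(u).
\end{aligned}$$

Their minima over all ordered pairs of distinct words of a code $C$ are denoted by $\delta(C)$ and $\hat\delta(C)$.

**Lemma 2.3.** Let $x,x',y\in\mathbb F_2^n$, and let $e$ be the number of coordinates $k$ with $x'_k\ne x_k$ and $y_k\ne x_k$. Then

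$$\frac{\mathbb P^n(y\mid x')}{\mathbb P^n(y\mid x)}=\alpha^{\,\delta(x,x')-(\gamma+1)e}.$$

In particular, $\mathbb P^n(y\mid x')<\mathbb P^n(y\mid x)$ whenever $d^{\mathrm H}(y,x)<\delta(x,x')/(\gamma+1)$.

*Proof.* The ratio is the product of the factors $\mathbb P(y_k\mid x'_k)/\mathbb P(y_k\mid x_k)$. Such a factor is $1$ if $x_k=x'_k$.

- If $(x_k,x'_k)=(0,1)$, the factor is $\alpha$ when $y_k=x_k$, and $\alpha^{-\gamma}$ otherwise.
- If $(x_k,x'_k)=(1,0)$, the factor is $\alpha^{\gamma}$ when $y_k=x_k$, and $\alpha^{-1}$ otherwise.

For $y=x$ the exponents add up to $\delta(x,x')$, and each of the $e$ errors lowers the sum by $\gamma+1$. The last claim follows from $e\le d^{\mathrm H}(y,x)$ and $\alpha<1$. ∎

## 3. Unsuccessful Decoding

We now state and prove the main theorem, and then sharpen it.

**Notation 3.1.** For $h\in\mathbb R$, let $\mathcal S(h)$ be the set of numbers $a+\gamma b<h$ with $a,b\in\mathbb N$. Let $\binom uv_{\mathbb R}$ be $\binom uv$ if $u,v\in\mathbb N$, and $0$ otherwise. Put

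$$\lambda(i,j,s)=\binom{j}{\frac{i\gamma-s+j}{\gamma+1}}_{\mathbb R}\binom{n-j}{\frac{s-j+i}{\gamma+1}}_{\mathbb R}.$$

Given a code $C$, let

$$h_1(i,j)=\frac{\delta(C)+(\gamma-1)(i-j)}2,\qquad h_2(i,j)=\frac{\hat\delta(C)+(\gamma-1)\,i}2 .$$

**Theorem 3.2** ([2, Theorem 3.6]). For every code $C\subseteq\mathbb F_2^n$ and $t\in\{1,2\}$,

$$\mathrm{PUD}(C)\le1-\frac1{|C|}\sum_{j=0}^nW^{\mathrm H}_j(C)\sum_{i=0}^n(1-q)^i(1-p)^{n-i}\sum_{s\in\mathcal S(h_t(i,j))}\left(\frac q{1-p}\right)^{s}\lambda(i,j,s).$$

*Proof.* Fix $x\in C$ of weight $j$ and set

$$r_1(j)=\frac{\delta(C)}{\gamma+1},\qquad r_2(j)=\frac{\hat\delta(C)+(\gamma-1)j}{\gamma+1}.\tag{1}$$

By Definition 2.2, both numerators are at most $\delta(x,x')$ for every other codeword $x'$. So, by Lemma 2.3, every word of the Hamming ball

$$B_t(x)=\{y: d^{\mathrm H}(y,x)<r_t(j)\}$$

is decoded to $x$.

It remains to write down the probability of this ball. Let $y$ arise from $x$ by changing $a$ ones and $b$ zeros, and put $i=j-a+b$ and $s=a+\gamma b$. Then $y$ has weight $i$, and

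$$\mathbb P^n(y\mid x)=q^a(1-q)^{j-a}p^b(1-p)^{n-j-b}=(1-q)^i(1-p)^{n-i}\alpha^s.\tag{2}$$

Since $2s=(\gamma+1)(a+b)+(\gamma-1)(i-j)$, the condition $a+b<r_t(j)$ defining $B_t(x)$ is equivalent to $s<h_t(i,j)$. Finally, the pair $(i,s)$ determines $j-a=\frac{i\gamma-s+j}{\gamma+1}$ and $b=\frac{s-j+i}{\gamma+1}$, so it arises from exactly $\lambda(i,j,s)$ words $y$. The sum over $i$ and $s$ in the statement therefore equals $\sum_{y\in B_t(x)}\mathbb P^n(y\mid x)$. Averaging over $x\in C$ gives the theorem. ∎

**Remark 3.3.** Formula (2) and the count $\lambda(i,j,s)$ are Lemmas 1.4 and 3.2 of [2]. We rederived them only to put the bound in its original form. Since $s=\delta(y,x)$, formula (2) also shows that, for fixed $y$, the likelihood is a strictly decreasing function of $\delta(y,x)$. This is the matching theorem [2, Theorem 2.5] for $p>0$.

To state the sharper bound, let

$$F_j(r)=\sum_{\substack{0\le a\le j,\ 0\le b\le n-j\\ a+b<r}}\binom ja\binom{n-j}b\,q^a(1-q)^{j-a}p^b(1-p)^{n-j-b}$$

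be the probability that a word of weight $j$ suffers fewer than $r$ errors. We have just seen that the right-hand side in Theorem 3.2 equals

$$1-\frac1{|C|}\sum_{j=0}^nW_j^{\mathrm H}(C)\,F_j(r_t(j)).$$

The two bounds thus differ only in their radii, and the second radius is the larger exactly when $(\gamma-1)j>\delta(C)-\hat\delta(C)$. This accounts for their incomparability, observed in [2]. We are free to use the better radius at each codeword.

**Corollary 3.4.** Let $C$ be a code, and for $x\in C$ let $\rho(x)=\min_{x'\in C\setminus\{x\}}\delta(x,x')/(\gamma+1)$.

1. For $m\in\mathbb N$, the decoder $D_C$ corrects all patterns of at most $m$ errors in $x$ if and only if $m<\rho(x)$.
2. With $r_1,r_2$ as in (1),
$$\mathrm{PUD}(C)\le1-\frac1{|C|}\sum_{x\in C}F_{\omega^{\mathrm H}(x)}(\rho(x))\le1-\frac1{|C|}\sum_{j=0}^nW^{\mathrm H}_j(C)\,F_j\big(\max\{r_1(j),r_2(j)\}\big).$$
The last expression is at most each of the two bounds of Theorem 3.2.

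*Proof.* If $m<\rho(x)$, Lemma 2.3 shows that all these patterns are corrected. Suppose $m\ge\rho(x)$. Choose $x'$ attaining the minimum and put $e=\lceil\rho(x)\rceil\le m$. Since $\delta(x,x')\le(\gamma+1)\,d^{\mathrm H}(x,x')$, we have $e\le d^{\mathrm H}(x,x')$. We can therefore form $y$ by changing $x$ in $e$ coordinates where it differs from $x'$. Lemma 2.3 gives $\mathbb P^n(y\mid x')\ge\mathbb P^n(y\mid x)$, so $D_C(y)\ne x$.

The first inequality of part 2 follows from part 1. The remaining claims hold because $F_j$ is nondecreasing and $\rho(x)\ge\max\{r_1(j),r_2(j)\}$ for $x$ of weight $j$. ∎

**Example 3.5.** Take $p=0.1$, $q=0.4$ and the code $C=\{0000,1001,1111\}$ of [2, Example 3.9]. Here $\gamma\approx2.21$, $\delta(C)=2$ and $\hat\delta(C)=4-2\gamma$. The radii and the probabilities of the corresponding balls are as follows.

| $j$ | $r_1(j)$ | $r_2(j)$ | $F_j(r_1(j))$ | $F_j(r_2(j))$ |
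|---|---|---|---|---|
| $0$ | $\approx0.62$ | $\approx-0.13$ | $0.6561$ | $0$ |
| $2$ | $\approx0.62$ | $\approx0.62$ | $0.2916$ | $0.2916$ |
| $4$ | $\approx0.62$ | $\approx1.38$ | $0.1296$ | $0.4752$ |

Theorem 3.2 gives the bounds $0.6409$ and $0.7444$, in agreement with the values plotted in [2]. Taking the larger radius in each row gives $\mathrm{PUD}(C)\le0.5257$. So the last bound of Corollary 3.4, which uses only $\delta(C)$, $\hat\delta(C)$ and the weight distribution, can be strictly better than both.

## 4. Bounds

The balls used above also yield the constraints of [2] on the weight distribution of a code.

**Theorem 4.1** ([2, Theorem 4.10]). For every code $C\subseteq\mathbb F_2^n$, every $i\in\{0,\dots,n\}$ and $t\in\{1,2\}$,

$$\sum_{j=0}^n\ \sum_{s\in\mathcal S(h_t(i,j))}\lambda(i,j,s)\,W^{\mathrm H}_j(C)\le\binom ni .$$

*Proof.* The balls $B_t(x)$, $x\in C$, are pairwise disjoint, because each is decoded to its centre. By the proof of Theorem 3.2, the left-hand side counts the words of weight $i$ in their union. ∎

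## 5. Conclusions

For $0<p\le q<1/2$, both discrepancy bounds on the failure probability are bounds of the classical kind: decoding succeeds unless the channel makes too many errors. The asymmetry enters the argument only through the radius $\rho(x)$, which varies with the codeword, and through the distribution of the number of errors. By Corollary 3.4, no larger Hamming ball around a codeword is decoded correctly in its entirety. Any improvement on the first bound of that corollary must therefore use decoding regions of another shape.
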